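\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Onr}{\Omega_{\mathrm{nr}}}
\newcommand{\Ore}{\Omega_{\mathrm{r}}}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\fup}{f_{\mathrm{up}}}
\newcommand{\Pout}{P_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{A Covariance Adaptation Approach for Evolution Strategies:\\
Nonsmooth Constrained Optimization at the Rate $1/(\delta\epsilon)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs for evolution strategies on nonsmooth constrained problems
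assume that certain search directions become dense, and they give no rate. In
this paper, we replace that assumption by covariance adaptation. Whenever a cone
of feasible descent directions of aperture $\theta$ exists, the proposed strategy
achieves sufficient decrease after a number of evaluations polynomial in the
dimension $n$ and in $\log(1/\theta)$. Neither convexity nor continuity is
needed, and the unrelaxable constraints are known only through a membership test.

For Lipschitz problems with initial gap $\Delta$, the strategy finds a
$(\delta,\epsilon)$-Goldstein KKT point, or a stationary point of the constraint
violation, in $\widetilde O(n^{11/2}\Delta/(\delta\epsilon))$ evaluations. The
Lipschitz constant and the constant of the constraint qualification enter only
through logarithms. The best earlier bound that is polynomial in $n$ is of order
$\delta^{-1}\epsilon^{-2}$, and it needs gradients and no constraints. We show
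that the factor $\Delta/(\delta\epsilon)$ is optimal, already in logarithmic
dimension. Almost sure convergence to Clarke stationary points follows as well.
\end{abstract}

\section{Introduction}

This paper is concerned with the constrained optimization problem
\begin{equation}\label{prob}
\begin{split}
\min\quad & f(x)\\
\mbox{s.t.}\quad & x\in\Omega=\Ore\cap\Onr .
\end{split}
\end{equation}
The set $\Ore=\{x\in\real^n: c_i(x)\le 0,\ i=1,\dots,q\}$ describes the relaxable
constraints, which an algorithm may violate along the way. The set $\Onr$
describes the unrelaxable ones: $f$ and the $c_i$ cannot be computed outside it,
and all we can do is ask whether a point belongs to it. An \emph{evaluation} is
one such question, followed by the computation of $f$ and the $c_i$ if the answer
is yes. The functions may be nonsmooth and nonconvex, and $\Onr$ may be nonconvex.

Evolution strategies (ES's), and CMA-ES \cite{HO} in particular, are widely used
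on such problems. Diouane, Gratton, and Vicente \cite{DGVa,DGVb} obtained a
convergence theory for a large class of ES's by imposing sufficient decrease.
Diouane \cite{Dio} extended it to problem \eqref{prob} with a merit function and
a restoration phase, following the direct-search method of Gratton and Vicente
\cite{GV}. This theory leaves the sampling distribution unspecified. In exchange,
as in direct search \cite{AD,GV}, it obtains Clarke stationarity only if the
limiting directions of the unsuccessful steps are dense in the relevant cone.

That hypothesis contains the whole difficulty. Near a nonstationary point there is
a cone of feasible descent directions, and short steps inside it are successful.
To assume density is therefore to assume that the algorithm does not keep missing
this cone. For smooth unconstrained problems the cone is nearly a half-space,
which is the basis of probabilistic descent \cite{GRVZ}; even there, too few random
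directions can cause nonconvergence \cite{HZ}. At a kink or in a corner the cone
can have an arbitrarily small aperture $\theta$, and an isotropic direction falls
in it with probability of order $\theta^{n-1}$. Covariance adaptation has long been
proposed as the remedy \cite{AH,CAH}. The convergence rates proved for ES's,
however, concern unconstrained problems with smoothness or scaling invariance (see
\cite{Gis} and the references therein).

In nonsmooth optimization, complexity is measured with Goldstein's subdifferential
\cite{Gol}, $\partial_\delta f(x)=\conv\bigcup_{y\in B(x;\delta)}\partial f(y)$,
where $\partial f$ is the Clarke subdifferential \cite{Cla} and $B(x;\delta)$ is
the closed ball. A point is \emph{$(\delta,\epsilon)$-Goldstein stationary} if
$\dist(0,\partial_\delta f(x))\le\epsilon$. Let $f$ be $L$-Lipschitz with initial
gap $\Delta$. Such a point can be found with
$\widetilde O(\Delta L^2/(\delta\epsilon^3))$ gradients \cite{ZLJSJ,DDLPY}, where
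$\widetilde O$ hides logarithms, and this order is optimal among dimension-free
bounds \cite{Kor}. With function values only, Kornowski and Shamir \cite{KS}
obtained $O(n\Delta L^2/(\delta\epsilon^3))$. Deterministic methods need
exponentially many queries in $n$ \cite{DY}. For moderate dimensions, the usual
setting of ES's, the closest result to ours is the cutting-plane method of Davis,
Drusvyatskiy, Lee, Padmanabhan, and Ye \cite{DDLPY}. It uses
$\widetilde O(n\Delta L/(\delta\epsilon^2))$ gradients, and it reaches the order
$1/(\delta\epsilon)$ only for weakly convex functions. For Lipschitz inequality
constraints, Grimmer and Jia \cite{GJ} find Goldstein KKT points with
$\widetilde O(\Delta L^5/(\delta b^3\epsilon^3))$ gradients, where $b$ is the
constant of a constraint qualification. See \cite{BK} for dimension-free results
with stochastic gradients.

In this paper, we prove that covariance adaptation finds narrow descent cones in
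polynomial time. We keep the sufficient decrease test, the extreme barrier, and
the restoration phase of \cite{Dio}, and we specify how the distribution is
learned. The contributions are the following.
\begin{enumerate}
\item If a descent cone of aperture $\theta$ exists, the proposed ES achieves
sufficient decrease with probability at least $1/10$ within
$O(n^4\log^5(2n/\theta))$ generations (Theorem~\ref{th:success}). The objective
and the constraints need only be measurable.
\item For Lipschitz data, it finds a Goldstein KKT point of \eqref{prob}, or a
Goldstein stationary point of the constraint violation, in
\begin{equation}\label{headline}
\widetilde O\Big(n^4+n^{11/2}\,\frac{\Delta}{\delta\epsilon}\Big)
\end{equation}
evaluations (Theorems~\ref{th:complexity} and~\ref{th:kkt}). The constants $L$ and
$b$ appear only in logarithms. To our knowledge, no bound of the form
$\mathrm{poly}(n)\,\widetilde O(1/(\delta\epsilon))$ was known for general
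Lipschitz functions, even with gradients and without constraints.
\item When the tolerances are driven to zero, almost surely every limit point is
stationary, with no assumption on the directions (Theorem~\ref{th:global}).
\item Every randomized method needs a number of queries of order
$\Delta/(\delta\epsilon)$, already when $n$ is logarithmic in this ratio
(Theorem~\ref{th:lower}).
\end{enumerate}
The power of $n$ and the constants in \eqref{headline} are large. The results are
theoretical, and we report no numerical experiments.

The rest of the paper has five sections. Section~\ref{sec:inner} describes the ES
that learns the distribution. Section~\ref{sec:outer} embeds it in a method for
general constraints. Complexity and global convergence are established in
Section~\ref{sec:conv}, and the lower bound in Section~\ref{sec:lower}.
Section~\ref{sec:conclusion} concludes. Two Gaussian estimates are proved in the
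Appendix.

\section{A covariance adapting ES for unrelaxable constraints}\label{sec:inner}

For a function $F$ and a set $X$, the extreme barrier function $F_X$ equals $F$ on
$X$ and $+\infty$ elsewhere. In this section $M:\real^n\to\real\cup\{+\infty\}$ is
any Borel function, for instance $f_{\Onr}$. We fix a radius $\sigma>0$, a slope
$\epsilon>0$, and an aperture $\theta\in(0,1]$.

\begin{definition}\label{def:descent}
A unit vector $d$ is a $(\sigma,\epsilon,\theta)$-descent direction for $M$ at $x$ if
\begin{equation}\label{descent}
M(y+hd')\le M(y)-\epsilon h
\qquad\text{for all } y\in B(x;\sigma),\ d'\in B(d;\theta),\ 0\le h\le\sigma .
\end{equation}
A point $x$ with $M(x)<+\infty$ is $(\sigma,\epsilon,\theta)$-stationary for $M$ if
no such direction exists.
\end{definition}

For $M=F_X$, condition \eqref{descent} is a quantitative way of saying that $d$ is
hypertangent to $X$ and that the generalized derivative of $F$ along $d$ is
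negative. It is modeled on Rockafellar's directionally Lipschitz property
\cite{Roc}, used for direct search in \cite{VC}. Stationarity becomes stronger
when $\epsilon$ or $\theta$ decreases.

The ES receives a point $x$ and a level $t$, and looks for points at which
$M\le t-\rho$. It does not select offspring for being better than $x$. It starts
from a very small Gaussian distribution around $x$ and inflates it as far as it
can while keeping most of its mass in $\{M\le t\}$. This set cannot confine the
distribution along a descent direction, so the distribution becomes long in that
direction, however thin it has to stay in the others. At that moment a fixed
fraction of the offspring achieve sufficient decrease.

The parameters are
\begin{equation}\label{params}
\begin{gathered}
\Lambda=4\log\frac{100n}{\theta},\qquad
\alpha=\frac1{30n\Lambda},\qquad
\omega=\frac{\alpha^2}{16},\qquad
\eta=\frac{\alpha^3}{16},\\
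s=\frac{\sqrt n\,\alpha^2}{20}\,\sigma,\qquad
r=s\,e^{-\Lambda},\qquad
\rho=\frac{\epsilon s}{4},\qquad
J=\Big\lceil\frac{100}{n\alpha^5}\Big\rceil .
\end{gathered}
\end{equation}
Here $\omega$ is the recombination weight, $\eta$ is the learning rate of the
covariance, and $r$ and $s$ are the initial and the target standard deviations.

An accepted point must be usable as the next starting point, so it is checked
together with some close neighbors. A \emph{test set of size $N$ around $y$} is a
set $Y=\{y,\,y+rz^1,\dots,y+rz^N\}$, where the $z^i$ are fresh independent standard
normal vectors, scaled back to length $5\sqrt n$ if they are longer. Since
$e^{-\Lambda}\le\theta/(100n)$,
\begin{equation}\label{testball}
Y\subset B(y;\theta s/4)\subset B(y;\theta\sigma).
\end{equation}

\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{\bf A covariance adapting ES (search for sufficient decrease)}\label{alg:inner}
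\KwData{a function $M$, a point $x$, a level $t\in\real$, an integer $N$, and the
parameters \eqref{params}. Set $m_0=x$ and $A_0=rI$.}
\For{$j=0,\dots,J-1$}{
\textbf{Step 1:} if $\alpha\|A_j\|_F^2>4s^2$, stop and report failure. Otherwise
draw $z_j\sim\mathcal N(0,I)$ and set $y_j=m_j+A_jz_j$. Set $w_j=1$ if
$M(y_j)\le t$, and $w_j=0$ if not.\;
\textbf{Step 2:} draw a test set $Y$ of size $N$ around $y_j$. If
$\max_Y M\le t-\rho$, stop, report success, and return $(y_j,Y)$.\;
\textbf{Step 3:} toss a fair coin. On heads, recombine:
\[
m_{j+1}=m_j+\omega w_j(y_j-m_j),\qquad A_{j+1}=\sqrt{1-\omega^2w_j}\;A_j .
\]
On tails, set $m_{j+1}=m_j$ and adapt the covariance:
\[
A_{j+1}=A_j(I+\eta G_j),\qquad
G_j=w_j(z_jz_j^\top-I)+\alpha\big(I-A_j^\top A_j/s^2\big).
\]
}
Report failure.\;
\end{algorithm}

The safeguard in Step~1 gives $G_j\succeq-5I$. Hence $\eta G_j\succeq-\frac12I$,
and $\det A_j$ stays positive.

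The idea of maximizing the entropy of a Gaussian distribution at a given
probability of hitting a region goes back to the Gaussian adaptation of
Kjellstr\"om and Tax\'en \cite{KT}. The covariance update is a stochastic natural
gradient step, as in \cite{GSYWS,OAAH}, with an entropy term and a term that limits
the size. What we add is the mechanism that turns this growth into descent, and its
analysis on arbitrary sets.

\section{A covariance adapting ES for general constraints}\label{sec:outer}

Let $c=\max_i c_i$. The method for problem \eqref{prob} keeps a point $x_k$ and a
test set $Y_k\subset\Onr$ around it. While $Y_k$ contains a point that violates a
relaxable constraint, the iteration is a \emph{restoration iteration} and works on
$c_{\Onr}$. Afterwards it is a \emph{minimization iteration} and works on
$f_\Omega$. No penalty parameter, projection, or set of tangent cone generators is
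used.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{\bf A covariance adapting ES for general constraints (Main)}\label{alg:main}
\KwData{$\sigma,\epsilon>0$, $\theta\in(0,1]$, $p\in(0,1)$, and $x_0$ with
$B_0:=B(x_0;\theta\sigma)\subset\Onr$. Let
$N_k=\lceil40\log(90J(k+1)^2/p)\rceil$. Draw a test set $Y_0$ of size $N_0$ around
$x_0$.}
\For{$k=0,1,\dots$}{
\textbf{Step 1:} set $M_k=f_\Omega$ if $Y_k\subset\Omega$, and $M_k=c_{\Onr}$
otherwise. Set $t_k=\max_{Y_k}M_k$.\;
\textbf{Step 2:} call Algorithm~\ref{alg:inner} with data $(M_k,x_k,t_k,N_k)$,
independently, until a call succeeds or $N_k$ calls have failed.\;
\textbf{Step 3:} if a call succeeded, let $(x_{k+1},Y_{k+1})$ be its output.
Otherwise stop and return $x_k$.\;
}
\end{algorithm}

An accepted test set has finite values of $M_k$. Thus every level $t_k$ is finite,
and restoration is never entered again once it has been left. The condition on
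$x_0$ asks for an interior point of $\Onr$. Its distance to the boundary affects
the bounds only through $\log(1/\theta)$.

\section{Complexity and global convergence}\label{sec:conv}

We first analyze one call of Algorithm~\ref{alg:inner}. We then bound the cost of
Algorithm~\ref{alg:main}, translate its guarantee into KKT conditions, and pass to
the limit. Throughout, $z$ is a standard normal vector and $\kappa=n\alpha$. From
\eqref{params},
\begin{equation}\label{numbers}
\Lambda\ge18,\qquad \kappa\Lambda=\frac1{30},\qquad
\alpha\le\kappa\le\frac1{540},\qquad e^{\Lambda/2}\ge100n\Lambda ,
\end{equation}
where the last inequality follows from $e^{\Lambda/4}\ge100n$ and
$e^{\Lambda/4}\ge\Lambda$.

\subsection{Probability of sufficient decrease}

In this subsection $M$, $x$, and $t\in\real$ are fixed, and $d$ is a
$(\sigma,\epsilon,\theta)$-descent direction for $M$ at $x$. For a state $(m,A)$
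with $\det A>0$, let $w(z)$ be the indicator of $M(m+Az)\le t$, and set
\[
P=\E[w(z)],\qquad a=\E[w(z)z],\qquad Z=\E[w(z)(zz^\top-I)],\qquad
u=\frac{A^{-1}d}{\|A^{-1}d\|},
\]
and $\Pout=\Prob(m+Az\notin B(x;\sigma))$. The first lemma says that selection can
shrink the distribution along $d$ only if it also moves the mean.

\begin{lemma}\label{lem:monotone}
One has
$u^\top Zu\ge-\sqrt\Lambda\,\|a\|-\frac14e^{-\Lambda/2}-\sqrt{(\Lambda+2)\Pout}$.
\end{lemma}

\begin{proof}
Write $z=\xi u+z'$ with $z'\perp u$, and let $Q(\xi)=\xi^2-1+\sqrt\Lambda\,\xi$. Then
\[
\E[w(z)Q(\xi)]=u^\top Zu+\sqrt\Lambda\,u^\top a,\qquad \E[Q(\xi)^2]=\Lambda+2 .
\]
Fix $z'$. As $\xi$ increases, $m+Az$ moves along a line in the direction $d$. Let
$\mathcal I$ be the interval, possibly empty, of those $\xi$ for which this point
lies in $B(x;\sigma)$. By \eqref{descent}, $w$ is nondecreasing on $\mathcal I$. So
it agrees almost everywhere on $\mathcal I$ with the indicator of a half-line
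$(\xi_0,+\infty)$, where $\xi_0\in[-\infty,+\infty]$. With $\varphi$ the standard
normal density,
\[
\int_{\xi_0}^{\infty}Q\varphi=(\xi_0+\sqrt\Lambda)\,\varphi(\xi_0),
\]
which is read as zero if $\xi_0$ is infinite. This is negative only when
$\xi_0=-\sqrt\Lambda-v$ with $v>0$. Its absolute value is then at most
$e^{-\Lambda/2}v\varphi(v)\le\frac14e^{-\Lambda/2}$. Hence
\[
\int_\real wQ\varphi\ \ge\ -\tfrac14e^{-\Lambda/2}
-\int_{\real\setminus\mathcal I}|Q|\varphi .
\]
Integrate over $z'$ and apply the Cauchy--Schwarz inequality to the last term.
\end{proof}

The next lemma describes the effect of the two updates on $P$. It holds for every
Borel function $M$, and its proof is given in Appendix~\ref{sec:app}. We write
$\langle Z,H\rangle=\tr(ZH)$, and a subscript $+$ marks the value after an update.

\begin{lemma}\label{lem:P}
(i) After a recombination step, $\E[P_+]\ge P+\omega\|a\|^2$.

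(ii) If $m_+=m$ and $A_+=A(I+H)$ with $H$ symmetric and $H\succeq-\frac12I$, then
$P_+\ge P+\langle Z,H\rangle-6\|H\|_F^2$.
\end{lemma}

Thus any movement of the mean raises $P$, which cannot exceed one. To exploit this,
we introduce the potential
\begin{equation}\label{Psi}
\Psi(m,A)=P+\alpha\log\det\frac As-\frac{\alpha\|A\|_F^2}{2s^2}
-\kappa\log\|sA^{-1}d\|-\frac{4\|m-x\|^2}{\sigma^2}.
\end{equation}
It involves the unknown direction $d$ and is used only in the analysis.

\begin{lemma}\label{lem:bounds}
One always has $\Psi\le1.1$. If $\Psi\ge0.6$, then, with $\zeta=2\|A\|_F/\sigma$,
\begin{equation}\label{good}
P\ge\frac12,\qquad \alpha\|A\|_F^2\le4s^2,\qquad \|m-x\|\le\frac\sigma2,\qquad
\Pout\le\zeta^2\le\frac{\kappa\alpha^2}{25}.
\end{equation}
\end{lemma}

\begin{proof}
Let $b_1\ge\dots\ge b_n$ be the singular values of $A/s$. Since
$\log b_i\le b_i^2/4$, the second and third terms of \eqref{Psi} add up to at most
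$-\frac\alpha4\sum_ib_i^2$. The fourth term is at most $\alpha n\log b_1$.
Maximizing over $b_1$ gives $n\log b_1\le b_1^2/8+\frac n2\log(4n)$, and
$\frac\kappa2\log(4n)\le\kappa\Lambda/2<0.1$. Therefore
\[
\Psi\le P+0.1-\frac{\alpha\|A\|_F^2}{8s^2}-\frac{4\|m-x\|^2}{\sigma^2}.
\]
As $P\le1$, this proves $\Psi\le1.1$ and the first three inequalities in
\eqref{good}. By Markov's inequality, $\Pout\le\Prob(\|Az\|>\sigma/2)\le\zeta^2$.
Finally, $\zeta^2\le16s^2/(\alpha\sigma^2)=\kappa\alpha^2/25$.
\end{proof}

The potential increases on average as long as the distribution is short along $d$.

\begin{lemma}\label{lem:drift}
Suppose that $\Psi(m,A)\ge0.6$ and $\|A^{-1}d\|>2/s$. Draw an offspring as in
Step~1 of Algorithm~\ref{alg:inner} and apply Step~3. Then
$\E[\Psi_+]\ge\Psi+n\alpha^5/192$.
\end{lemma}

\begin{proof}
Let $D_1$ and $D_2$ be the expected changes of $\Psi$ given heads and given tails.

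\emph{Recombination.} The two logarithmic terms of $\Psi$ change together by $0$ or
by $\kappa\log(1-\omega^2)\ge-2\kappa\omega^2$. The norm $\|A\|_F$ does not increase.
By \eqref{good}, the expected increase of $4\|m-x\|^2/\sigma^2$ is at most
\[
\frac4{\sigma^2}\Big(2\omega(m-x)^\top Aa+\omega^2\|A\|_F^2\Big)
\le2\omega\zeta\|a\|+\omega^2\zeta^2\le\frac\omega2\|a\|^2+3\omega\zeta^2 .
\]
With Lemma~\ref{lem:P}(i), this gives
\begin{equation}\label{D1}
D_1\ge\frac\omega2\|a\|^2-2\kappa\omega^2-3\omega\zeta^2 .
\end{equation}

\emph{Covariance adaptation.} Let $G$ be the matrix of Step~3, let
$H=\eta G\succeq-\frac12I$, and let $\bar G=\E[G]=Z+\alpha(I-A^\top A/s^2)$. For
$v\ge-\frac12$ one has $\log(1+v)\ge v-v^2$ and $(1+v)^{-2}\le1-2v+8v^2$. Applying
these to the eigenvalues of $H$, and using \eqref{good} in the last line,
\begin{align*}
\log\det(I+H)&\ge\tr H-\|H\|_F^2,\\
\log\|(I+H)^{-1}u\|&\le\tfrac12\big(u^\top(I+H)^{-2}u-1\big)\le-u^\top Hu+4\|H\|_F^2,\\
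\frac\alpha{2s^2}\big(\|A(I+H)\|_F^2-\|A\|_F^2\big)
&\le\frac\alpha{s^2}\langle A^\top A,H\rangle+2\|H\|_F^2 .
\end{align*}
Together with Lemma~\ref{lem:P}(ii) and $6+\alpha+4\kappa+2\le9$, we obtain
\[
\Psi_+-\Psi\ge\langle\bar G,H\rangle+\kappa\,u^\top Hu-9\|H\|_F^2 .
\]
The first term has expectation $\eta\|\bar G\|_F^2\ge0$. For the third,
$\E\|zz^\top-I\|_F^2=n^2+n$ and \eqref{good} give
$(\E\|G\|_F^2)^{1/2}\le\sqrt2\,n+\alpha\sqrt n+4\le6n$. For the second,
\eqref{numbers} and \eqref{good} show that each of the two error terms in
Lemma~\ref{lem:monotone} is at most $\alpha/8$. Moreover,
$\|Au\|=1/\|A^{-1}d\|<s/2$. Hence
\[
u^\top\bar Gu=u^\top Zu+\alpha\Big(1-\frac{\|Au\|^2}{s^2}\Big)
\ge\frac\alpha2-\sqrt\Lambda\,\|a\| ,
\]
and therefore
\begin{equation}\label{D2}
D_2\ge\frac{\eta\kappa\alpha}2-\eta\kappa\sqrt\Lambda\,\|a\|-324\,\eta^2n^2 .
\end{equation}

\emph{Sum.} Put $\beta=\eta\kappa\alpha=n\alpha^5/16$. Since $\eta=\alpha\omega$,
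minimizing over $\|a\|$ gives
\[
\frac\omega2\|a\|^2-\eta\kappa\sqrt\Lambda\,\|a\|
\ge-\frac{\eta^2\kappa^2\Lambda}{2\omega}=-\frac\beta{60}.
\]
In addition, $2\kappa\omega^2=\beta/8$, $3\omega\zeta^2\le3\beta/25$, and
$324\eta^2n^2=\frac{81}4\kappa\beta\le\beta/16$. Adding \eqref{D1} and \eqref{D2},
\[
D_1+D_2\ge\beta\Big(\frac12-\frac1{60}-\frac18-\frac3{25}-\frac1{16}\Big)\ge\frac\beta6 .
\]
The expected change of $\Psi$ is $(D_1+D_2)/2\ge\beta/12$.
\end{proof}

We can now prove the property that takes the place of the density assumption. Call
a pair $(x,t)$ \emph{reliable} for $M$ if $\Prob(M(x+rz)\le t)\ge0.9$.

\begin{theorem}\label{th:success}
Let $M:\real^n\to\real\cup\{+\infty\}$ be Borel, and let $(x,t)$ be reliable with
$t\in\real$. If $M$ has a $(\sigma,\epsilon,\theta)$-descent direction at $x$, then
Algorithm~\ref{alg:inner} succeeds with probability at least $1/10$.
\end{theorem}

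\begin{proof}
Let the states $(m_j,A_j)$ be generated as if Step~2 never stopped the algorithm.
The actual call succeeds whenever some offspring $y_j$, $j<J$, of this process
passes the test of Step~2. Write $\Psi_j=\Psi(m_j,A_j)$. By reliability,
\[
\Psi_0\ge0.9-\kappa\Lambda-\tfrac\kappa2e^{-2\Lambda}-\kappa\Lambda\ge0.8 .
\]
Let $T$ be the first index $j$ such that $\Psi_j<0.6$, or $\|A_j^{-1}d\|\le2/s$, or
$j=J$. By \eqref{good}, the safeguard of Step~1 is inactive whenever
$\Psi_j\ge0.6$. By Lemmas~\ref{lem:bounds} and~\ref{lem:drift}, the process
\[
V_j=1.1-\Psi_j+j\,n\alpha^5/192,
\]
stopped at $T$, is a nonnegative supermartingale with $V_0\le0.3$. If $\Psi_T<0.6$
or $T=J$, then $V_T\ge0.5$. By Markov's inequality this has probability at most
$0.6$. So, with probability at least $0.4$,
\begin{equation}\label{long}
T<J,\qquad\Psi_T\ge0.6,\qquad\|A_T^{-1}d\|\le2/s .
\end{equation}

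Condition on the history up to the state $(m_T,A_T)$, and suppose that \eqref{long}
holds. Let $S=\{y\in B(x;\sigma):M(y)\le t\}$ and $h=s/4$. By \eqref{good}, the
offspring $y_T$ lies in $S$ with probability at least $0.49$. The laws of $y_T$ and
$y_T-hd$ are Gaussian with the same covariance, so their total variation distance
is at most $h\|A_T^{-1}d\|/\sqrt{2\pi}\le0.2$. Hence $y_T-hd\in S$ with probability
at least $0.29$.

In that case, every point of $B(y_T;\theta h)$ has the form $y+hd'$ with $y\in S$
and $d'\in B(d;\theta)$. By \eqref{descent}, $M\le t-\epsilon h=t-\rho$ on this
ball, and by \eqref{testball} the test is passed. The probability of success is thus
at least $0.4\times0.29>1/10$.
\end{proof}

\subsection{Worst-case complexity}

The role of the test sets is to produce reliable pairs.

\begin{lemma}\label{lem:test}
Let $M$ be Borel and let $Y$ be a test set of size $N$ around a given point $y$.
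Then $(y,\max_YM)$ is reliable for $M$ with probability at least $1-e^{-N/20}$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the distribution function of $M(y+rz^1)$ on $\real\cup\{+\infty\}$. By
Markov's inequality, $z^1$ is rescaled with probability at most $1/25$. If the pair
is not reliable, then $\Phi(\max_YM)<0.94$, and so $\Phi(M(y+rz^i))<0.94$ for every
$i$. These $N$ events are independent, and each has probability at most
$0.94\le e^{-1/20}$.
\end{proof}

Let $\flow\in\real$ and $\fup\in[\flow,+\infty]$ be a lower and an upper bound for
$f$ on $\Omega$. Define the initial gap by
\[
\Delta=\begin{cases}
\sup_{B_0}f-\flow&\text{if }B_0\subset\Omega,\\
\sup_{B_0}c+\fup-\flow&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{th:complexity}
Let $\Onr$, $f$, and the $c_i$ be Borel, with $f$ bounded below on $\Omega$. Then
Algorithm~\ref{alg:main} always terminates. If $\Delta<+\infty$, it performs at most
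$K=2+\Delta/\rho$ iterations and
\begin{equation}\label{cost}
O\Big(\Big(n^4\Lambda^5+n^{11/2}\Lambda^7\,\frac{\Delta}{\sigma\epsilon}\Big)
\log^2\frac{JK}p\Big)
\end{equation}
evaluations, where the implied constant is absolute. With probability at least
$1-p$, its output $x$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $x\in\Omega$, and $x$ is $(\sigma,\epsilon,\theta)$-stationary for $f_\Omega$;
\item[(b)] $x\in\Onr$, $x$ is $(\sigma,\epsilon,\theta)$-stationary for $c_{\Onr}$,
and $c>0$ at some point of $\Onr\cap B(x;\theta\sigma)$.
\end{enumerate}
If $B_0\subset\Omega$, then (a) holds with probability at least $1-p$.
\end{theorem}

\begin{proof}
The levels $t_k$ are positive during restoration and at least $\flow$ during
minimization. Within each phase they decrease by at least $\rho$ per iteration. This
proves termination and the bound $K$. If $B_0\subset\Omega$, there is no restoration
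iteration, by \eqref{testball}. Iteration $k$ uses at most $N_kJ(N_k+1)$
evaluations. Since $J=O(n^4\Lambda^5)$ and
$1/\rho=O(n^{3/2}\Lambda^2/(\sigma\epsilon))$, we obtain \eqref{cost}.

We consider two kinds of error. The first is that some test set $Y$, drawn around
some point $y$, gives an unreliable pair $(y,\max_YM)$ for $M=f_\Omega$ or for
$M=c_{\Onr}$. The second is that all $N_k$ calls of an iteration fail although each
had conditional probability of success at least $1/10$. Iteration $k$ draws at most
$N_kJ$ test sets. We charge $Y_0$ to iteration $0$. By Lemma~\ref{lem:test}, applied
conditionally on the past, the probability of an error at iteration $k$ is at most
\[
(2N_kJ+2)e^{-N_k/20}+0.9^{N_k}\le3N_kJe^{-N_k/20}\le45Je^{-N_k/40}
\le\frac p{2(k+1)^2}.
\]
These bounds add up to less than $p$.

Suppose that no error occurs, and let $k$ be the last iteration. Then $(x_k,t_k)$ is
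reliable for $M_k$, and the probability of success of a call is less than $1/10$. By
Theorem~\ref{th:success}, $x_k$ is $(\sigma,\epsilon,\theta)$-stationary for $M_k$.
If $M_k=f_\Omega$, this is (a). Otherwise $Y_k\not\subset\Omega$, and
\eqref{testball} gives (b).
\end{proof}

\subsection{Goldstein KKT conditions}

Let $X\subset\real^n$ and $x\in X$. We call a closed convex cone $\mathcal T$
\emph{$\delta$-feasible} for $X$ at $x$ if $y+v\in X$ whenever
$y\in X\cap B(x;\delta)$, $v\in\mathcal T$, and $y+v\in B(x;\delta)$. We say that it
has \emph{width at least} $\vartheta\in(0,1]$ if it contains a ball $B(e;\vartheta)$
with $\|e\|=1$. Its polar $\mathcal T^\circ$ plays the role of the normal cone.

\begin{theorem}\label{th:kkt}
In the setting of Theorem~\ref{th:complexity}, let $f$ and the $c_i$ be restrictions
of $L$-Lipschitz functions on $\real^n$. Let $\delta>0$, $0<\epsilon\le L$, and
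$\vartheta\in(0,1]$. Run Algorithm~\ref{alg:main} with radius $\delta/3$, slope
$\epsilon/2$, and aperture $\theta\le\vartheta\epsilon/(6L)$. Its cost is then
\eqref{headline}, up to powers of $\log(2n/\theta)$,
$\log(2+\Delta/(\delta\epsilon))$, and $\log(2/p)$. With probability at least $1-p$,
its output $x$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $x\in\Omega$, and
$\dist(0,\partial_\delta f(x)+\mathcal T^\circ)\le\epsilon$ for every cone
$\mathcal T$ of width at least $\vartheta$ that is $\delta$-feasible for $\Omega$ at $x$;
\item[(b)] $x\in\Onr$, $c(x)>-L\theta\delta$, and
$\dist(0,\partial_\delta c(x)+\mathcal T^\circ)\le\epsilon$ for every cone
$\mathcal T$ of width at least $\vartheta$ that is $\delta$-feasible for $\Onr$ at $x$.
\end{enumerate}
If $B_0\subset\Omega$, then (a) holds with probability at least $1-p$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:complexity}, and let $(F,X)$ be $(f,\Omega)$ or $(c,\Onr)$
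according to the case that occurs. The bound on $c(x)$ in (b) follows from Lipschitz
continuity. Suppose that a $\delta$-feasible cone $\mathcal T\supset B(e;\vartheta)$
violates the conclusion.

The set $\partial_\delta F(x)+\mathcal T^\circ$ is closed and convex. Let $v$ be its
element of least norm and let $d_0=-v/\|v\|$. Then $(g+\nu)^\top d_0\le-\epsilon$ for
all $g\in\partial_\delta F(x)$ and $\nu\in\mathcal T^\circ$. It follows that
$d_0\in\mathcal T^{\circ\circ}=\mathcal T$ and that $g^\top d_0\le-\epsilon$ for all
such $g$.

Let $\tau=\epsilon/(6L)\le1/6$ and $\bar d=(1-\tau)d_0+\tau e$. Every
$d'\in B(\bar d;\theta)$ equals $(1-\tau)d_0+\tau e'$ for some $e'\in B(e;\vartheta)$.
Hence
\[
d'\in\mathcal T\qquad\text{and}\qquad
g^\top d'\le-\tfrac56\epsilon+2\tau L=-\tfrac\epsilon2
\quad\text{for all }g\in\partial_\delta F(x).
\]
Since $0<\|\bar d\|\le1$, the same holds for every $d'\in B(d;\theta)$, where
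$d=\bar d/\|\bar d\|$. For such $d'$, for $y\in X\cap B(x;\delta/3)$, and for
$0\le h\le\delta/3$, the segment from $y$ to $y+hd'$ lies in $B(x;\delta)$. So
$y+hd'\in X$, and Lebourg's mean value theorem \cite[Theorem 2.3.7]{Cla} gives
$F(y+hd')-F(y)=h\,g^\top d'\le-h\epsilon/2$ for some $g\in\partial_\delta F(x)$. Thus
$d$ is a $(\delta/3,\epsilon/2,\theta)$-descent direction for $F_X$ at $x$, a
contradiction.
\end{proof}

Three special cases deserve to be spelled out.

\paragraph{No constraints.} Take $\mathcal T=\real^n$, $\vartheta=1$, and
$\theta=\epsilon/(6L)$. The output is $(\delta,\epsilon)$-Goldstein stationary, and
$\Delta\le f(x_0)-\flow+\delta\epsilon$. Up to logarithms, \eqref{headline} is smaller
than the bound of \cite{KS} once $L/\epsilon$ exceeds $n^{9/4}$.

\paragraph{Lipschitz inequality constraints.} Let $\Onr=\real^n$, let $x_0$ be
strictly feasible, and take $\theta$ small enough that $B_0\subset\Omega$. At the
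output $x$, put
\[
\mathcal A=\{i:c_i(x)\ge-L\delta\},\qquad
\mathcal G=\conv\bigcup_{i\in\mathcal A}\partial_\delta c_i(x).
\]
Assume that $\dist(0,\mathcal G)\ge b$ for some $b\in(0,L]$, as implied by the
constraint qualification of \cite{GJ}. The cone
$\mathcal T=\{v:g^\top v\le0\ \forall g\in\mathcal G\}$ is $\delta$-feasible, by the
mean value theorem. It has width at least $b/L$: if $\mathcal G\ne\emptyset$, take $e$
opposite to its least-norm element. Its polar is the cone generated by $\mathcal G$.
So Theorem~\ref{th:kkt} with $\vartheta=b/L$ gives multipliers $\lambda_i\ge0$ with
\[
\dist\Big(0,\ \partial_\delta f(x)+\sum_{i\in\mathcal A}\lambda_i\,\partial_\delta c_i(x)\Big)\le\epsilon .
\]
The cost depends on $L$ and $b$ only through logarithms.

\paragraph{The merit function.} One can also apply the theorem to the merit function
of \cite{Dio}, $f+\bar\delta\sum_i\max(c_i,0)$, with $\Onr$ as the only constraint. If
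$x_0\in\Omega$ and $f$ is bounded below on $\Onr$, the initial gap is at most
$f(x_0)-\inf_{\Onr}f+\delta\epsilon$. The penalty parameter $\bar\delta$ then affects
only the Lipschitz constant, so its price is a power of $\log(2+\bar\delta)$.

\subsection{Global convergence}

We recall two notions from \cite{AD}. A vector $d$ is hypertangent to $X$ at $x\in X$
if $y+hd'\in X$ for all $y\in X$ near $x$, all $d'$ near $d$, and all small $h>0$.
These vectors form a cone $T^{\mathrm H}_X(x)$. For $F$ Lipschitz near $x$, the
Clarke--Jahn derivative along such a vector is
\[
F^\circ(x;d)=\limsup_{y\to x,\ y\in X,\ h\downarrow0}\frac{F(y+hd)-F(y)}h .
\]

\begin{theorem}\label{th:global}
Let $\Onr$ be closed and let $x_0$ be one of its interior points. Let $f$ and the $c_i$
be locally Lipschitz, with $f$ bounded below on $\Omega$. For each large $l$, let $x^l$
be the output of Algorithm~\ref{alg:main} with $\sigma=\epsilon=\theta=p=2^{-l}$.
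Almost surely, every limit point $x_*$ of $\{x^l\}$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $x_*\in\Omega$, and $f^\circ(x_*;d)\ge0$ for all $d\in T^{\mathrm H}_\Omega(x_*)$;
\item[(b)] $x_*\in\Onr$, $c(x_*)\ge0$, and $c^\circ(x_*;d)\ge0$ for all
$d\in T^{\mathrm H}_{\Onr}(x_*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the Borel--Cantelli lemma, almost surely the conclusion of
Theorem~\ref{th:complexity} holds for all large $l$. Take a subsequence converging to
$x_*$ along which the same case occurs, and let $(F,X)$ be $(f,\Omega)$ or $(c,\Onr)$
accordingly. Then $x_*\in X$, and in the second case $c(x_*)\ge0$ by continuity.

Suppose that $F^\circ(x_*;d)<0$ for some $d\in T^{\mathrm H}_X(x_*)$. We may assume
$\|d\|=1$. Since $F$ is Lipschitz near $x_*$, there is $\gamma>0$ such that
$y+hd'\in X$ and $F(y+hd')\le F(y)-\gamma h$ for all $y\in X\cap B(x_*;\gamma)$,
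$d'\in B(d;\gamma)$, and $0\le h\le\gamma$. Far enough along the subsequence, $d$ is
then a $(2^{-l},2^{-l},2^{-l})$-descent direction for $F_X$ at $x^l$. This is a
contradiction.
\end{proof}

When the hypertangent cone is nonempty, these inequalities extend to its closure, which
is the Clarke tangent cone \cite{AD}. So $x_*$ is Clarke stationary for \eqref{prob} or
for the problem of minimizing the largest constraint over $\Onr$. This is the
alternative sought in \cite{Dio}, now without any hypothesis on the refining directions.

\section{A lower bound}\label{sec:lower}

We now show that the factor $\Delta/(\delta\epsilon)$ cannot be improved by paying a
polynomial in $n$, even without constraints and with gradients. An oracle is called
\emph{local} if it gives the same answer at a point for any two functions that agree
near that point. The construction hides a random valley, a classical device for local
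search \cite{Ald,Vav}.

\begin{theorem}\label{th:lower}
Let $\ell=\lfloor10^{-6}\Delta/(\delta\epsilon)\rfloor\ge5$ and $n\ge3+\log_2\ell$.
Consider a randomized algorithm that makes at most $\ell-4$ calls to a local oracle.
There is a $(\Delta/\delta)$-Lipschitz function $f$ on $\real^n$ with
$f(0)-\inf f\le\Delta$ for which its output is $(\delta,\epsilon)$-Goldstein stationary
with probability at most $1/4$.
\end{theorem}

\begin{proof}
The rescaling $f\mapsto10^6\delta\epsilon\,f(10^{-3}\,\cdot\,/\delta)$ reduces the claim
to $\delta=\epsilon=10^{-3}$ and $\Delta=\ell$. Write points as
$(\xi,y)\in\real\times\real^{n-1}$. Let $v_0=v_1=v_2=0$, and let $v_3,\dots,v_\ell$ be
independent and uniform in $B(0;12)\subset\real^{n-1}$. Let $\Gamma$ be the piecewise
linear curve with $\Gamma(i)=v_i$, constant on each side of $[0,\ell]$. Put
$R=\|y-\Gamma(\xi)\|$. Let $\bar\xi$ be the projection of $\xi$ on $[0,\ell]$, let
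$\chi(R)$ be the projection of $R-2$ on $[-1,1]$, and define
\[
f(\xi,y)=\bar\xi\,\chi(R)+|\xi-\bar\xi|+\frac{\|y\|}{200}.
\]
Then $f(0)=0$ and $f\ge-\ell$. Since $\|\Gamma'\|\le24$, $f$ is $26\ell$-Lipschitz.

\emph{Every stationary point has $\xi\ge\ell-1$ and $R\le3/2$.} Fix any other point and
let $U$ be the ball of radius $2\cdot10^{-3}$ around it. It suffices to find $d$ such
that $\nabla f^\top d\le-0.004\|d\|$ almost everywhere on $U$, because the Clarke
subdifferential does not depend on null sets \cite[Theorem 2.5.1]{Cla}. On $U$, the
vector $y-\Gamma(\xi)$ differs from its central value by at most $1/20$.

If $R<1/2$ at the center, then $f=-\xi+\|y\|/200$ on $U$, and we take $d=(1,0)$.
Otherwise let $\nu$ be the value of $(y-\Gamma(\xi))/R$ at the center. The derivative of
$R$ along $(0,-\nu)$ is at most $-0.9$ on $U$. If $\xi\le1$ at the center, then
$R=\|y\|$ on $U$, and $d=(0,-\nu)$ gives $\nabla f^\top d\le-0.9/200$. If $\xi>1$, take
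$d=(\varsigma,-30\nu)$, where $\varsigma$ is $1$, $0$, or $-1$ according to whether the
center has $R\le3/2$, $3/2<R<5/2$, or $R\ge5/2$. The derivative of $R$ along $d$ is at
most $24-27=-3$. So, almost everywhere on $U$,
\[
\nabla f^\top d\le\varsigma\psi-3\bar\xi\chi'(R)+0.15,\qquad
\psi=\begin{cases}\chi(R)&\text{if }\xi<\ell,\\1&\text{if }\xi>\ell.\end{cases}
\]
If $\varsigma=\pm1$, then $\varsigma\psi\le-0.45$; for $\varsigma=1$ we use that the
center has $\xi<\ell-1$. If $\varsigma=0$, then $\chi'(R)=1$ and $\bar\xi\ge0.99$. In
each case $\nabla f^\top d\le-0.3$, while $\|d\|\le31$.

\emph{The end of the valley is hard to find.} By averaging, it suffices to treat a
deterministic algorithm and the random function $f$. Count the output as a last query,
so that there are at most $\ell-3$ queries. Near a point with $R>3$, $f$ coincides with
$f^\infty=|\xi|+\|y\|/200$. Consider a simulated run in which query $i$ is answered from
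$f$ if its first coordinate is less than $i+2$, and from $f^\infty$ otherwise. In this
run, query $i$ depends only on $v_0,\dots,v_{i+1}$.

Suppose that query $i$ has $\xi\ge i+2$. Then $\Gamma(\xi)$ gives weight at least $1/2$
to one of $v_{i+2},\dots,v_\ell$. Given all the other vertices, $R\le3$ forces this one
into a ball of radius at most $6$, which has probability at most $2^{-(n-1)}$. Hence,
outside an event of probability at most $\ell\,2^{-(n-1)}\le1/4$, all such queries have
$R>3$. The simulated run is then the true run. Its output has $\xi<\ell-1$ or $R>3$, and
so is not stationary.
\end{proof}

For $L=\Delta/\delta$ and $n$ of order $\log\ell$, the bound \eqref{headline} is $\ell$
times a power of $\log\ell$. In this regime, Theorems~\ref{th:kkt} and~\ref{th:lower}
match up to logarithms.

\section{Conclusion}\label{sec:conclusion}

We have shown that an ES can learn the feasible descent directions whose availability
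earlier analyses had to assume, at a cost polynomial in the dimension and in the
logarithm of their inverse aperture. This gives global convergence under relaxable and
unrelaxable constraints. It also identifies $\Delta/(\delta\epsilon)$ as the complexity
of Lipschitz optimization, up to logarithms and a polynomial in the dimension.

The results concern Algorithms~\ref{alg:inner} and~\ref{alg:main}, whose learning rates
are far smaller than those used in practice. They make no claim about CMA-ES with its
default parameters. The best power of $n$ in \eqref{headline} remains open. A natural
way to lower it would be to carry the covariance over from one iteration to the next
instead of learning it again.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:P}(i)}

Let $z'$ be a standard normal vector independent of $z$. If $w(z)=0$, the state does not
change. If $w(z)=1$, the next offspring has the law of
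$m+A(\omega z+\sqrt{1-\omega^2}\,z')$ given $z$. Hence
\[
\E[P_+]=(1-P)P+\E\big[w(z)\,w(\omega z+\sqrt{1-\omega^2}\,z')\big].
\]
Let $w^{(i)}$ be the component of degree $i$ in the Hermite expansion of $w$. By the
standard formula for Gaussian noise stability \cite[Chapter 11]{OD}, the last
expectation equals $\sum_{i\ge0}\omega^i\,\E[w^{(i)}(z)^2]$. All the terms are
nonnegative, $w^{(0)}=P$, and $w^{(1)}(z)=a^\top z$. The sum is therefore at least
$P^2+\omega\|a\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:P}(ii)}

For $\tau\in[0,1]$, let $\pi_\tau$ be the density of $(I+\tau H)z$, and let
$P(\tau)=\int w(v)\pi_\tau(v)\,dv$. Then $P(0)=P$ and $P(1)=P_+$. Put
$H_\tau=(I+\tau H)^{-1}H$ and $z_\tau=(I+\tau H)^{-1}v$. With dots for derivatives in
$\tau$ at fixed $v$, one has $\dot z_\tau=-H_\tau z_\tau$ and $\dot H_\tau=-H_\tau^2$. Up
to a constant, $\log\pi_\tau(v)$ equals
$\psi=-\frac12\|z_\tau\|^2-\log\det(I+\tau H)$. Thus
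\[
\dot\psi=z_\tau^\top H_\tau z_\tau-\tr H_\tau,\qquad
\ddot\psi=-3\|H_\tau z_\tau\|^2+\tr H_\tau^2 .
\]
Gaussian decay justifies differentiation under the integral sign, and $z_\tau$ is
standard normal under $\pi_\tau$. We get $\dot P(0)=\langle Z,H\rangle$ and
\[
\ddot P(\tau)=\int w\,(\dot\psi^2+\ddot\psi)\,\pi_\tau
\ge-3\|H_\tau\|_F^2\ge-12\|H\|_F^2 ,
\]
because $\|(I+\tau H)^{-1}\|\le2$. Taylor's formula completes the proof. \qed

\end{document}
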